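\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf The exact convergence factor of greedy block Kaczmarz methods for matrix equation $AXB=C$ with ill-conditioned $B$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract}\\[4pt]
Wang, Liu and Qu proved that the greedy randomized block Kaczmarz method (ME-GRBK) for a consistent equation $AXB=C$ converges linearly in expectation. Without changing the method, we improve their convergence factor and prove matching lower bounds for individual pairs $(A,B)$. Let $\alpha$ be the step size, and let $\Lambda_1$ be the minimum, over errors of unit norm, of the largest squared weighted row residual. For every fixed $A$, the worst-case factor of the deterministic version is $1-(2+o(1))\alpha\Lambda_1$ as $\alpha\sigma_{\min}^2(B)\to0$, uniformly in $B$ and over infinitely many iterations. The same factor is exact for the randomized versions if $A$ has full row rank and the relaxation factor exceeds an explicit threshold. For arbitrary $A$, explicit estimates determine the guaranteed iteration count of ME-GRBK within a factor $2+o(1)$. We also give an error bound for noisy data that does not involve $\sigma_{\min}(B)$.

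\medskip
\noindent{\it Key words:} Greedy randomized block Kaczmarz method; Exact convergence factor; Hoffman constant; Iterative regularization\\
\noindent{\it AMS subject classification:} 15A24; 65F10; 65F22\par}

\section{Introduction}

Row-action methods solve large linear problems by many inexpensive updates, and their speed depends on how the working row is chosen. To compare two selection rules one needs their actual rates, since a comparison of upper bounds does not show which rule is faster.

Let $A\in\R^{m\times p}$, $B\in\R^{q\times n}$ and $C\in\R^{m\times n}$. We study this question for the consistent matrix equation
\begin{equation}\label{eq:main}
AXB=C,
\end{equation}
which models, among other things, separable and cross-channel image blurring \cite{HNO}.

For a linear system $Ax=b$, the Kaczmarz method \cite{Kac} projects the iterate onto the solution set of one equation at a time. With the cyclic order it is a linear iteration, for which Yu and Diakonikolas \cite{YD} recently gave tight estimates. Strohmer and Vershynin \cite{SV} sampled the rows at random and obtained the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$. Bai and Wu \cite{BW1,BW2} restricted the sampling to rows whose residuals exceed a threshold, controlled by a relaxation factor $\theta$. The case $\theta=1$ is the maximal weighted residual rule.

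For this last rule, Nutini et al.\ \cite{Nut} obtained the factor $1-\sigma_\infty^2$, where $\sigma_\infty$ is a Hoffman-type constant of $A$. Gower et al.\ \cite{GMMN} obtained $1-\theta\sigma_\infty^2-(1-\theta)\sigma_{\min}^2(A)/\|A\|_F^2$ for general $\theta$. Su et al.\ \cite{Su} observed that the estimate of Bai and Wu holds for every realization. All these results bound a single step from the worst error. They do not say whether the greedy iteration, which is nonlinear and discontinuous, can remain that slow. Nor does the lower bound of Locatello et al.\ \cite{Loc} for matching pursuit, whose constant depends on the current iterate.

For equation \eqref{eq:main}, Wu et al.\ \cite{WLZ} studied entrywise greedy methods, and Xing et al.\ \cite{XBL} introduced the randomized block Kaczmarz method (ME-RBK), with factor
\begin{equation}\label{eq:old}
1-(2-\alpha\|B\|_2^2)\,\alpha\Lambda_0,\qquad
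\Lambda_0=\frac{\sigma_{\min}^2(A)\,\sigma_{\min}^2(B)}{\|A\|_F^2}.
\end{equation}
Wang, Liu and Qu \cite{WLQ} proposed its greedy, relaxed and deterministic versions, ME-GRBK, ME-RGRBK and ME-MWRBK, and proved factors not exceeding \eqref{eq:old}; see also the updated version \cite{WLQH}. Unless $\alpha BB^T$ is a projector, the factors in \cite{WLQ} equal \eqref{eq:old} for almost every initial matrix (Remark \ref{rem:compare}).

We analyze the same three methods. Their rates are expressed by Hoffman-type constants $\Lambda_\theta\ge\theta\Lambda_1+(1-\theta)\Lambda_0$, defined in \eqref{eq:Lambda}. Below, $o(1)$ refers to the limit $\alpha\sigma_{\min}^2(B)\to0$, with $A$ fixed and $\alpha\|B\|_2^2$ bounded away from $2$. For the customary step $\alpha=\|B\|_2^{-2}$, this means that the condition number of $B$ grows. Our contributions are the following.
\begin{itemize}
\item Every realization converges with a factor at most $1-(2-o(1))\alpha\Lambda_\theta$. Theorem \ref{thm:upper} gives an explicit bound for all $A$, $B$ and $\alpha$. The ratio $\Lambda_\theta/\Lambda_0$ can be arbitrarily large.
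\item If $A$ has full row rank, then $\Lambda_\theta=\Lambda_1$ for all $\theta$ above a threshold $\theta_0(A)<1$ (Theorem \ref{thm:sat}). This improves the bound of \cite{GMMN} already for $Ax=b$.
\item Our main result is that these bounds are attained by the given matrices themselves. Theorem \ref{thm:count} bounds the iteration count from both sides, with explicit errors. Theorem \ref{thm:exact} shows that the worst-case factor over infinitely many iterations equals $1-(2+o(1))\alpha\Lambda_1$. It holds for every $A$ if $\theta=1$, and for every $A$ of full row rank if $\theta>\theta_0(A)$. To our knowledge this is new even for the under-relaxed greedy Kaczmarz method for $Ax=b$.
\item Under a source condition, the methods satisfy an order-optimal bound that allows noisy data and is independent of $\sigma_{\min}(B)$ (Theorem \ref{thm:noise}).
\end{itemize}

Section 2 fixes the notation and recalls the methods. Sections 3 and 4 contain the upper and lower bounds, respectively. Section 5 works out some examples, Section 6 treats noisy data, and Section 7 concludes.

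\section{Notations and preliminaries}

We write $M^+$, $R(M)$, $M_{i,:}$ and $\sigma_{\min}(M)$ for the Moore--Penrose inverse, the range, the $i$-th row and the smallest nonzero singular value of a matrix $M$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\Ex_k$ is the expectation conditional on the first $k$ iterations. Throughout, \eqref{eq:main} is consistent, $A$ has rank $r$ and no zero row, $B\ne0$, and $0<\alpha<2/\|B\|_2^2$. Put
\[
a_i=\frac{A_{i,:}^T}{\|A_{i,:}\|_2},\qquad w_i=\frac{\|A_{i,:}\|_2^2}{\|A\|_F^2},\qquad
B=\sum_{j=1}^s\sigma_ju_jv_j^T,\qquad \omega_j=\alpha\sigma_j^2,
\]
where the singular value decomposition is in \emph{increasing} order, $0<\sigma_1\le\dots\le\sigma_s$.

The methods of \cite{WLQ} are instances of the following scheme.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} ME-GRBK ($\theta=\frac12$), ME-RGRBK ($0<\theta<1$), ME-MWRBK ($\theta=1$)
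\smallskip\hrule\smallskip
\noindent Given $X^0$, repeat for $k=0,1,2,\dots$:
\begin{enumerate}
\item Let $R^k=C-AX^kB$ and
\[
\mathcal H_k=\Big\{i:\ \frac{\|R^k_{i,:}\|_2^2}{\|A_{i,:}\|_2^2}\ge\theta\max_l\frac{\|R^k_{l,:}\|_2^2}{\|A_{l,:}\|_2^2}+(1-\theta)\frac{\|R^k\|_F^2}{\|A\|_F^2}\Big\}.
\]
\item Draw $i_k\in\mathcal H_k$ with probability proportional to $\|R^k_{i_k,:}\|_2^2$. If $\theta=1$ or $R^k=0$, any $i_k\in\mathcal H_k$ may be taken.
\item Set $X^{k+1}=X^k+\alpha\|A_{i_k,:}\|_2^{-2}A_{i_k,:}^TR^k_{i_k,:}B^T$.
\end{enumerate}
\hrule\medskip

A \emph{run} is any sequence of iterates with $i_k\in\mathcal H_k$ for all $k$. An upper or lower bound that holds for every run also holds in expectation. Since $\mathcal H_k$ contains all maximizing indices, a run for $\theta=1$ is a run for every $\theta$.

The solution nearest to $X^0$ is $X_*^0=A^+CB^++X^0-A^+AX^0BB^+$. The errors $E^k=X^k-X^0_*$ obey
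\begin{equation}\label{eq:rec}
E^{k+1}=E^k-\alpha\,a_{i_k}a_{i_k}^TE^kBB^T
\end{equation}
and lie in the space
\[
\cS=\{E:E=A^+AEBB^+\}=\Big\{\sum_{j=1}^sx_ju_j^T:\ x_j\in R(A^T)\Big\}.
\]
If $X^0\in\cS$, as assumed in \cite{WLQ}, then $X_*^0$ is the least-norm solution $A^+CB^+$. Every element of $\cS$ is the error of such an $X^0$. We call $x_j=Eu_j$ the components of $E$, and write $x_j^k=E^ku_j$ and $F_k=\|E^k\|_F^2$.

For $E\in\cS$ and $\theta\in[0,1]$, define
\[
\rho_i(E)=\|a_i^TEB\|_2=\Big(\sum_j\sigma_j^2(a_i^Tx_j)^2\Big)^{1/2},\qquad
J_\theta(E)^2=\theta\max_i\rho_i(E)^2+(1-\theta)\sum_iw_i\rho_i(E)^2 .
\]
Each $J_\theta$ is a norm on $\cS$, and the condition $i_k\in\mathcal H_k$ reads
\begin{equation}\label{eq:g}
g_k:=\rho_{i_k}(E^k)\ge J_\theta(E^k).
\end{equation}
Let $\Pi_\theta$ be the set of probability vectors $\pi$ with $\pi_i\ge(1-\theta)w_i$ for all $i$. We use the constants
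\begin{equation}\label{eq:Lambda}
\Lambda_\theta=\Lambda_\theta(A,B)=\min_{0\ne E\in\cS}\frac{J_\theta(E)^2}{\|E\|_F^2},\qquad
\lambda_\theta=\max_{\pi\in\Pi_\theta}\ \min_{0\ne x\in R(A^T)}\frac{\sum_i\pi_i(a_i^Tx)^2}{\|x\|_2^2}.
\end{equation}
Here $\Lambda_0$ agrees with \eqref{eq:old} and $\lambda_0=\sigma_{\min}^2(A)/\|A\|_F^2$. For $B=1$, $\Lambda_1$ is the constant $\sigma_\infty^2$ of \cite{Nut}. The number $\lambda_\theta$ depends only on $A$ and $\theta$, and $\lambda_1$ is the value of the optimal sampling problem of Dai et al.\ \cite{DSP}.

In this notation, the main estimate of \cite{WLQ} is as follows.

\begin{lemma}[{\cite[Theorem 4.2]{WLQ}}]\label{lem:old}
Let $\theta=\frac12$, $X^0\in\cS$ and $R^k\neq0$. Let $P_k$ be the sum of the $w_i$ over the nonzero rows of $R^k$. Then
\[
\Ex_k[F_{k+1}]\le\Big(1-\tfrac12\big(1+P_k^{-1}\big)(2-\omega_s)\alpha\Lambda_0\Big)F_k .
\]
\end{lemma}

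The next lemma relates the constants. The logarithmic bound uses the random sign argument of Nemirovski, Roos and Terlaky \cite{NRT}.

\begin{lemma}\label{lem:const}
For $\theta\in[0,1]$ the following hold.
\begin{enumerate}
\item[(a)] $J_\theta(E)^2\ge\lambda_\theta\|EB\|_F^2$ for all $E\in\cS$.
\item[(b)] $\lambda_\theta\sigma_1^2\le\Lambda_\theta\le2\ln(2m)\lambda_\theta\sigma_1^2$. The first inequality is an equality if $s\ge r$ and $\sigma_r=\sigma_1$.
\item[(c)] $\Lambda_\theta$ and $\lambda_\theta$ are continuous, nondecreasing and concave in $\theta$. In particular, $\theta\Lambda_1+(1-\theta)\Lambda_0\le\Lambda_\theta\le\Lambda_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $J_\theta(E)^2=\max_{\pi\in\Pi_\theta}\sum_j\sigma_j^2\sum_i\pi_i(a_i^Tx_j)^2$. This gives (a) and the first inequality in (b).

By the minimax theorem, there is a positive semidefinite $Z$ with trace one and range in $R(A^T)$ such that $\max_{\pi\in\Pi_\theta}\sum_i\pi_ia_i^TZa_i=\lambda_\theta$. Write $Z=\sum_{l=1}^rz_lz_l^T$ with mutually orthogonal $z_l$. If $\sigma_r=\sigma_1$, the matrix $E=\sum_lz_lu_l^T$ gives equality in (b).

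In general, let $x=\sum_l\pm z_l$ with independent uniform signs, so that $\|x\|_2=1$. By Hoeffding's inequality, $(a_i^Tx)^2>t\,a_i^TZa_i$ has probability at most $2e^{-t/2}$. If $t>2\ln(2m)$, some choice of signs avoids all $m$ events, and then $J_\theta(xu_1^T)^2\le t\lambda_\theta\sigma_1^2$. This proves (b).

Finally, $\Lambda_\theta$ is the minimum of a compact family of nondecreasing affine functions of $\theta$, and $\lambda_\theta=\Lambda_\theta(A,I_r)$ by (b). This proves (c).
\end{proof}

The small parameter in our estimates is
\begin{equation}\label{eq:gamma}
\gamma_\theta=\frac{\alpha\Lambda_\theta}{\lambda_\theta},\qquad\text{which satisfies}\qquad \omega_1\le\gamma_\theta\le2\ln(2m)\,\omega_1 .
\end{equation}

\section{The convergence of ME-GRBK method and its relaxation and deterministic versions}

The factor $2-\omega_s$ in Lemma \ref{lem:old} arises because all components are treated like the one belonging to $\|B\|_2$. A weighted norm avoids this loss.

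\begin{lemma}\label{lem:energy}
Let $V_k=\sum_j\frac{2}{2-\omega_j}\|x_j^k\|_2^2$. For any choice of the indices $i_k$,
\begin{equation}\label{eq:energy}
V_{k+1}=V_k-2\alpha g_k^2,\qquad F_{k+1}\le F_k-(2-\omega_s)\alpha g_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $x_j^{k+1}=x_j^k-\omega_j(a_{i_k}^Tx_j^k)a_{i_k}$. Hence
\[
\|x_j^{k+1}\|_2^2=\|x_j^k\|_2^2-\omega_j(2-\omega_j)(a_{i_k}^Tx_j^k)^2 .
\]
Sum over $j$, with and without the weights, and use $\sum_j\omega_j(a_{i_k}^Tx_j^k)^2=\alpha g_k^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\theta\in[0,1]$ and $0<\alpha<2/\|B\|_2^2$. Put $\mu=\max\{\lambda_\theta,\Lambda_\theta/\|B\|_2^2\}$ and
\[
\tau=\frac1{2\alpha\Lambda_\theta}+\frac1{2(2-\omega_s)\mu},\qquad \eta=\frac1{(2-\omega_s)^2\mu\tau}.
\]
Then every run of Algorithm 1, from any initial matrix, satisfies
\begin{equation}\label{eq:upper}
\|X^k-X_*^0\|_F^2\le\min\Big\{1+\eta,\frac{2-\omega_1}{2-\omega_s}\Big\}\Big(1-\frac1\tau\Big)^k\|X^0-X_*^0\|_F^2 .
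\end{equation}
Moreover,
\begin{equation}\label{eq:tau}
1\le2\alpha\Lambda_\theta\tau\le1+\frac{\gamma_\theta}{2-\omega_s},\qquad
\eta\le 2\alpha\Lambda_\theta\tau\eta\le\frac{2\gamma_\theta}{(2-\omega_s)^2}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:const}(a) and \eqref{eq:Lambda} give $J_\theta(E)^2\ge\mu\|EB\|_F^2$. Write $V_k=F_k+H_k$, where
\begin{equation}\label{eq:H}
H_k=\sum_j\frac{\omega_j}{2-\omega_j}\|x_j^k\|_2^2\le\frac{\alpha\|E^kB\|_F^2}{2-\omega_s}\le\frac{\alpha J_\theta(E^k)^2}{(2-\omega_s)\mu}.
\end{equation}
Since $F_k\le J_\theta(E^k)^2/\Lambda_\theta$, we get
\begin{equation}\label{eq:V}
V_k\le2\alpha\tau J_\theta(E^k)^2 .
\end{equation}
By \eqref{eq:g} and \eqref{eq:energy}, $0\le V_{k+1}\le(1-1/\tau)V_k$. Together with $\frac2{2-\omega_1}F_k\le V_k\le\frac2{2-\omega_s}F_k$, this proves \eqref{eq:upper} with the second constant.

For the first constant, let $W_k=\min\{V_k,(1+\eta)F_k\}$. If $H_k\le\eta F_k$, then $W_k=V_k$, so $W_{k+1}\le V_{k+1}\le(1-1/\tau)W_k$. Otherwise $W_k=(1+\eta)F_k$, and \eqref{eq:g}, \eqref{eq:energy} and \eqref{eq:H} yield
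\[
F_k-F_{k+1}\ge(2-\omega_s)^2\mu H_k\ge(2-\omega_s)^2\mu\eta F_k=F_k/\tau .
\]
So $W_{k+1}\le(1-1/\tau)W_k$ in both cases. As $F_k\le W_k$ and $W_0\le(1+\eta)F_0$, \eqref{eq:upper} follows. The estimates \eqref{eq:tau} follow from $\mu\ge\lambda_\theta$.
\end{proof}

\begin{remark}\label{rem:compare}
Suppose that $\omega_j\ne1$ for some $j$. For each finite index sequence, the map $x_j^0\mapsto x_j^k$ is then invertible on $R(A^T)$. So, outside a countable union of hyperplanes of initial errors, no row of any $R^k$ vanishes, and the factor in Lemma \ref{lem:old} is exactly \eqref{eq:old}. On the other hand, $\mu\ge\alpha\Lambda_\theta/\omega_s$ gives
\begin{equation}\label{eq:chain}
\frac1\tau\ \ge\ (2-\omega_s)\alpha\Lambda_\theta\ \ge\ (2-\omega_s)\alpha\big(\theta\Lambda_1+(1-\theta)\Lambda_0\big)\ \ge\ (2-\omega_s)\alpha\Lambda_0 .
\end{equation}
The third term is what the arguments of \cite{Nut,GMMN} give when carried over to \eqref{eq:main}. By \eqref{eq:tau}, the first inequality gains a factor tending to $2/(2-\omega_s)$ as $\gamma_\theta\to0$. The passage from expectations to individual runs is the observation of \cite{Su}. It applies to Lemma \ref{lem:old} as well, because $J_1(E^k)^2\ge J_0(E^k)^2/P_k$.
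\end{remark}

The second inequality in \eqref{eq:chain} can also be strict. Let $\theta_0(A)$ be the least $\theta\in[0,1]$ such that $\Lambda_\theta(A,B)=\Lambda_1(A,B)$ for every nonzero matrix $B$ of any size.

\begin{theorem}\label{thm:sat}
If $A$ has full row rank, then
\begin{equation}\label{eq:theta0}
\theta_0(A)\le1-\lambda_1\|A\|_F^2\min_i\big[(AA^T)^{-1}\big]_{ii}\le1-\frac{\sigma_{\min}^2(A)}{\max_i\|A_{i,:}\|_2^2}<1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $b_1,\dots,b_m\in R(A^T)$ be the basis dual to $a_1,\dots,a_m$. Then
\[
\|b_i\|_2^2=\|A_{i,:}\|_2^2\big[(AA^T)^{-1}\big]_{ii}\ge1 .
\]
With $\lambda_1\ge\lambda_0$, this gives the second inequality in \eqref{eq:theta0}. Let $\theta$ be the first upper bound in \eqref{eq:theta0}, so that
\begin{equation}\label{eq:wb}
(1-\theta)w_i\le\lambda_1\|b_i\|_2^2\le\Lambda_1\sigma_1^{-2}\|b_i\|_2^2 .
\end{equation}
If $\pi$ attains $\lambda_1$, the choice $x=b_i$ in \eqref{eq:Lambda} shows that $\lambda_1\|b_i\|_2^2\le\pi_i$. Summing over $i$ gives $\theta\ge0$.

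Fix $E\in\cS$, and write $J=J_1(E)$ and $\rho_i=\rho_i(E)$. The monic quadratic $\xi\mapsto\|a_i^TEB+\xi v_1^T\|_2^2-J^2$ has the value $\rho_i^2-J^2\le0$ at zero. Hence there is a random variable $\xi_i$ of mean zero that takes values in its roots. Taking the expectation of the quadratic gives $\Ex\xi_i^2=J^2-\rho_i^2$. Choose the $\xi_i$ independently and put
\[
\widetilde E=E+\sigma_1^{-1}\sum_i\xi_ib_iu_1^T\in\cS .
\]
Then $\rho_i(\widetilde E)=J$ for all $i$. By \eqref{eq:wb},
\begin{align*}
J^2\ge\Lambda_1\Ex\|\widetilde E\|_F^2&=\Lambda_1\|E\|_F^2+\Lambda_1\sigma_1^{-2}\sum_i\|b_i\|_2^2(J^2-\rho_i^2)\\
&\ge\Lambda_1\|E\|_F^2+(1-\theta)\sum_iw_i(J^2-\rho_i^2).
\end{align*}
Since $J_\theta(E)^2=J^2-(1-\theta)\sum_iw_i(J^2-\rho_i^2)$, we conclude that $\Lambda_\theta\ge\Lambda_1$.
\end{proof}

\section{The exact convergence factor}

A minimizer in \eqref{eq:Lambda} makes the first step slow. We have to show that the later iterates do not drift toward errors on which the method is fast.

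We first remove the large singular values of $B$. Put $B_d=\sum_{j\le d}\sigma_ju_jv_j^T$. If $x_j^0=0$ for $j>d$, these components remain zero, and the error sequences for $(A,B)$ are exactly those for $(A,B_d)$.

\begin{lemma}\label{lem:trunc}
For every $t>\gamma_1$ there is an index $1\le d\le\min\{r,s\}$ such that
\[
\omega_d\le t\qquad\text{and}\qquad\Lambda_1(A,B_d)\le\frac{\Lambda_1(A,B)}{1-\gamma_1/t}.
\]
\end{lemma}
\begin{proof}
Let $E$ attain $\Lambda_1(A,B)$, and let $Y=(\sigma_1x_1,\dots,\sigma_sx_s)$. Then $\rho_i(E)=\|a_i^TY\|_2$ and $\|E\|_F^2=\sum_j\sigma_j^{-2}(Y^TY)_{jj}$. Multiply $Y$ on the right by an orthogonal matrix so that $Y^TY$ becomes diagonal with nonincreasing entries. This preserves every $\rho_i$. It does not decrease $\|E\|_F$, because the diagonal of a symmetric matrix is majorized by its eigenvalues and $\sigma_j^{-2}$ is nonincreasing. As $Y$ has rank at most $r$, we may assume that $x_j=0$ for $j>r$ and that $\|E\|_F=1$.

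Let $d\le\min\{r,s\}$ be the largest index with $\omega_d\le t$. It exists because $\omega_1\le\gamma_1$. By Lemma \ref{lem:const}(a), $\sum_j\omega_j\|x_j\|_2^2\le\gamma_1$, so $\sum_{j>d}\|x_j\|_2^2\le\gamma_1/t$. Deleting these components does not increase $J_1(E)$, which proves the claim.
\end{proof}

We measure the drift through the dual norm of $J_1$. For nonzero $E\in\cS$, define
\[
D(E)=\max\{\langle E,Y\rangle:Y\in\cS,\ J_1(Y)\le1\},\qquad h(E)=\frac{\Lambda_1D(E)^2}{\|E\|_F^2}.
\]
Since $J_1(Y)\le1$ implies $\|Y\|_F^2\le1/\Lambda_1$, we have
\begin{equation}\label{eq:dual}
\|E\|_F^2\le J_1(E)D(E),\qquad 0<h(E)\le1 .
\end{equation}
It follows that $h(E)=1$ whenever $E$ attains $\Lambda_1$. Along the iteration we write
\[
D_k=D(E^k),\qquad h_k=h(E^k),\qquad y_k=\frac{\alpha g_k}{D_k},\qquad z_k=\frac{\alpha g_k^2}{F_k}.
\]
DeVore and Temlyakov \cite{DT} bounded such a dual norm from above to prove convergence rates for greedy approximation. Here it is bounded from below. A related fact in continuous time is the monotonicity of the Rayleigh quotient along homogeneous gradient flows \cite{BB}.

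\begin{lemma}\label{lem:dual}
Let $\omega_s\le t<1$ and $h(E^0)=1$. For any choice of the indices, we have $E^k\ne0$, $y_k\le t$, $z_k\le t$ and
\begin{equation}\label{eq:step}
D_{k+1}\ge(1-y_k)D_k,\qquad F_{k+1}\le\big(1-(2-t)z_k\big)F_k .
\end{equation}
Moreover, for every $N$,
\begin{equation}\label{eq:length}
\ln\frac{F_0}{F_N}\le\frac{2\alpha\Lambda_1}{(1-t)^3}\sum_{k<N}\frac1{h_k}.
\end{equation}
\end{lemma}
\begin{proof}
For $Y\in\cS$,
\[
\langle a_{i_k}a_{i_k}^TE^kBB^T,Y\rangle=(a_{i_k}^TYB)(a_{i_k}^TE^kB)^T\le g_kJ_1(Y).
\]
Hence $D_{k+1}\ge D_k-\alpha g_k$ by \eqref{eq:rec}. This and \eqref{eq:energy} give \eqref{eq:step} as long as $E^k\ne0$. By \eqref{eq:dual}, both $y_k$ and $z_k$ are at most $\alpha J_1(E^k)^2/F_k\le\omega_s\le t$. Thus $D_{k+1}>0$, and $E^k\neq0$ for all $k$ by induction.

Let $T=\ln(F_0/F_N)$. Since $h_N\le1=h_0$, we have $T/2\le\ln(D_0/D_N)$. So \eqref{eq:step} gives
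\[
\frac T2\le\frac1{1-t}\sum_{k<N}y_k,\qquad (2-t)\sum_{k<N}z_k\le T .
\]
Now $y_k^2=\alpha\Lambda_1z_k/h_k$, and the Cauchy--Schwarz inequality yields
\[
\frac{T^2}4\le\frac{\alpha\Lambda_1}{(1-t)^2}\cdot\frac{T}{2-t}\sum_{k<N}\frac1{h_k}.
\]
As $2-t\ge2(1-t)$, this proves \eqref{eq:length}.
\end{proof}

Let $N_\theta(\varepsilon)$ be the guaranteed iteration count of Algorithm 1. This is the least $k$ such that $F_k\le\varepsilon F_0$ for every initial matrix and every run.

\begin{theorem}\label{thm:count}
Let $0<\alpha\le\|B\|_2^{-2}$, $\theta\in[0,1]$, $\varepsilon\in(0,1)$ and $L=\ln(1/\varepsilon)$. For every pair $(A,B)$,
\begin{equation}\label{eq:count}
\Big(1-2\sqrt{\gamma_1(L+3)}\Big)\frac{L}{2\alpha\Lambda_1}\ \le\ N_\theta(\varepsilon)\ \le\ \Big\lceil\frac{L+\gamma_\theta(L+2)}{2\alpha\Lambda_\theta}\Big\rceil .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:upper}, $F_k\le\varepsilon F_0$ once $k\ge\tau L+\tau\eta$. So \eqref{eq:tau} and $\omega_s\le1$ give the upper bound.

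For the lower bound we may assume that $2\sqrt{\gamma_1(L+3)}<1$. We may also take $\theta=1$, since $N_\theta\ge N_1$. The number $t=\sqrt{\gamma_1/(L+3)}$ satisfies $\gamma_1<t<1$. Take $d$ from Lemma \ref{lem:trunc}, and let $E^0$ attain $\Lambda_1(A,B_d)$. We apply Lemma \ref{lem:dual} to the pair $(A,B_d)$ and any run from $E^0$.

Since $g_k=J_1(E^k)$, \eqref{eq:dual} gives $y_k\le z_k$. By \eqref{eq:step} and Bernoulli's inequality,
\[
\Big(\frac{D_{k+1}}{D_k}\Big)^{2-t}\ge(1-z_k)^{2-t}\ge1-(2-t)z_k\ge\frac{F_{k+1}}{F_k}.
\]
Thus $D_k^{2-t}/F_k$ is nondecreasing, and therefore
\[
h_k=\Big(\frac{D_k}{D_0}\Big)^2\frac{F_0}{F_k}\ge\Big(\frac{F_k}{F_0}\Big)^{t/(2-t)}\ge\Big(\frac{F_k}{F_0}\Big)^{t}.
\]
Let $N$ be the first index with $F_N\le\varepsilon F_0$. Then $h_k\ge e^{-tL}$ for $k<N$. From \eqref{eq:length} and Lemma \ref{lem:trunc},
\[
\frac{2\alpha\Lambda_1(A,B)\,N}{L}\ge(1-t)^3e^{-tL}\Big(1-\frac{\gamma_1}t\Big)\ge1-t(L+3)-\frac{\gamma_1}t=1-2\sqrt{\gamma_1(L+3)} .\qedhere
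\]
\end{proof}

\begin{remark}
Let $\alpha=\|B\|_2^{-2}$ and $\kappa(B)=\|B\|_2/\sigma_{\min}(B)$. By \eqref{eq:gamma}, the error terms in \eqref{eq:count} are small once $\kappa(B)^2$ is large compared with $L\ln(2m)$, say for $L\ge1$. No assumption on the conditioning of $A$ is needed. In this range $N_1(\varepsilon)\sim\|B\|_2^2L/(2\Lambda_1)$, and the same holds for $N_\theta(\varepsilon)$ if $\theta\ge\theta_0(A)$. For ME-GRBK and arbitrary $A$, the two bounds differ by a factor of at most $2+o(1)$, since $\Lambda_{1/2}\ge\Lambda_1/2$.
\end{remark}

Theorem \ref{thm:count} gives no lower bound as $\varepsilon\to0$, because its proof allows $h_k$ to decay slowly. To rule this out, we find a band of values that $h_k$ cannot cross. Barriers of this kind, based on the finiteness of critical values, are familiar from the stability theory of subgradient methods; see, e.g., \cite{JL}. We assume that
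\begin{equation}\label{eq:hyp}
\theta=1,\qquad\text{or}\qquad A\text{ has full row rank and }\theta_0(A)<\theta<1 .
\end{equation}

\begin{lemma}\label{lem:band}
Assume \eqref{eq:hyp}. For every $B$ and every $\beta\in(0,1)$, there are numbers $1-\beta<h_-<h_+<1$ and $\chi<1$ such that
\[
\|E\|_F^2\le\chi\,J_\theta(E)D(E)\qquad\text{whenever }h_-\le h(E)\le h_+ .
\]
\end{lemma}
\begin{proof}
By homogeneity we may work on the unit sphere of $\cS$. Let $\mathcal C$ be the subset on which $J_1(E)D(E)=1$. For $E,E'\in\mathcal C$,
\[
1-\tfrac12\|E-E'\|_F^2=\langle E,E'\rangle\le D(E)J_1(E')=\frac{D(E)}{D(E')}.
\]
Exchanging $E$ and $E'$ and using $D\le\Lambda_1^{-1/2}$, we obtain
\[
|D(E)-D(E')|\le\tfrac12\Lambda_1^{-1/2}\|E-E'\|_F^2 .
\]
So $D$ has derivative zero along every smooth curve in $\mathcal C$. By the Tarski--Seidenberg theorem, $\mathcal C$ is semialgebraic. Every semialgebraic set is a finite union of connected smooth manifolds \cite[Chapter 2]{BCR}. Hence $h=\Lambda_1D^2$ takes finitely many values on $\mathcal C$.

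Choose an interval $[h_-,h_+]\subset(1-\beta,1)$ that avoids these values. It can be taken as close to $1$ as we wish. By compactness, it suffices to prove that $J_\theta(E)D(E)>1$ whenever $h(E)\in[h_-,h_+]$. For $\theta=1$ this follows from \eqref{eq:dual}, since $E\notin\mathcal C$.

Now let $A$ have full row rank and $\theta>\theta_0:=\theta_0(A)$. Each $E\in\cS$ has a unique expansion $E=\sum_ia_if_i^TB^T$ with $f_i\in R(B^T)$, and
\begin{equation}\label{eq:pair}
\langle E,Y\rangle=\sum_i(a_i^TYB)f_i .
\end{equation}
For $Y\in\cS$, the rows $a_i^TYB$ can be prescribed freely in the row space of $B$. Therefore $D(E)=\sum_i\|f_i\|_2$. The numbers $\pi_i(E)=\|f_i\|_2/D(E)$ form a probability vector that depends continuously on $E$.

Suppose first that $h(E)=1$. Fix $i$ and $\xi\in(0,1)$. Define $Y\in\cS$ by $a_l^TYB=f_l^T/\|f_l\|_2$ for $l\ne i$ and $a_i^TYB=(1-\xi)f_i^T/\|f_i\|_2$, with $0/0=0$. Since $\Lambda_{\theta_0}=\Lambda_1$,
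\[
\big(1-\xi\pi_i(E)\big)^2=\Lambda_1\langle E,Y\rangle^2\le\Lambda_1\|Y\|_F^2\le J_{\theta_0}(Y)^2\le1-(1-\theta_0)w_i(2\xi-\xi^2).
\]
Letting $\xi\to0$ gives $\pi_i(E)\ge(1-\theta_0)w_i>(1-\theta)w_i$. By compactness, we can take $h_-$ so close to $1$ that $\pi_i(E)>(1-\theta)w_i$ for all $i$ whenever $h(E)\ge h_-$.

Finally, let $h(E)\in[h_-,h_+]$. By \eqref{eq:pair} with $Y=E$, we have $1\le D\sum_i\pi_i\rho_i$. Hence
\[
D^{-2}\le\sum_i\pi_i\rho_i^2=J_1^2-\sum_i\pi_i(J_1^2-\rho_i^2)\le J_1^2-(1-\theta)\sum_iw_i(J_1^2-\rho_i^2)=J_\theta^2 .
\]
The last inequality is strict unless all $\rho_i$ equal $J_1$. In that case $J_\theta D=J_1D>1$, because $E\notin\mathcal C$.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix $A$ and $\theta$ satisfying \eqref{eq:hyp}, and let $\bar\omega\in(0,2)$ and $\delta\in(0,1)$. There is $\omega_*>0$, depending only on $A$, $\theta$, $\bar\omega$ and $\delta$, such that the following holds for every matrix $B$ of any size and every $\alpha$ with
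\[
\alpha\|B\|_2^2\le\bar\omega,\qquad\alpha\sigma_{\min}^2(B)\le\omega_* .
\]
\begin{enumerate}
\item[(a)] For every $X^0$, every run and all $k\ge0$,
\[
\|X^k-X_*^0\|_F^2\le(1+\delta)\,e^{-2(1-\delta)\alpha\Lambda_1k}\,\|X^0-X_*^0\|_F^2 .
\]
\item[(b)] There is $X^0\in\cS$ with $X^0\ne X_*^0$ such that, for every run and all $k\ge0$,
\[
\|X^k-X_*^0\|_F^2\ge e^{-2(1+\delta)\alpha\Lambda_1k}\,\|X^0-X_*^0\|_F^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Under \eqref{eq:hyp} we have $\Lambda_\theta=\Lambda_1$. So (a) follows from Theorem \ref{thm:upper} and \eqref{eq:gamma}.

Suppose that (b) fails along a sequence of pairs $(B,\alpha)$ with $\omega_1\to0$. Choose $\beta\in(0,1)$ with $(1-\beta)^{-3}\le1+\delta$. For each pair apply Lemma \ref{lem:trunc} with $t=\gamma_1/\beta$. By \eqref{eq:gamma}, $t\to0$ along the sequence, and
\[
d\le r,\qquad\omega_d\le t,\qquad\Lambda_1(A,B_d)\le\frac{\Lambda_1(A,B)}{1-\beta},\qquad\frac{\sigma_d^2}{\sigma_1^2}\le\frac{2\ln(2m)}\beta .
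\]
After passing to a subsequence, $d$ is constant and $\operatorname{diag}(\sigma_1,\dots,\sigma_d)/\sigma_1$ converges to a nonsingular matrix $B_\infty$.

From now on, $J_\theta$, $D$ and $h$ refer to $(A,B_d)$. Regard $h(E)$ and
\[
c(E)=\frac{\|E\|_F^2}{J_\theta(E)D(E)}
\]
as functions of $(x_1,\dots,x_d)\in R(A^T)^d$. They depend on $B_d$ only through the ratios $\sigma_j/\sigma_1$. The quotients of $J_\theta/\sigma_1$ and $J_1/\sigma_1$ by the corresponding norms for $B_\infty$ tend to $1$ uniformly. The same then holds for $\sigma_1D$ and $\Lambda_1(A,B_d)/\sigma_1^2$, and hence for $h$ and $c$.

Apply Lemma \ref{lem:band} to $B_\infty$, and fix numbers $h_-<h_-'<h_+'<h_+$. For a pair far enough along the subsequence, we have
\begin{equation}\label{eq:barrier}
c(E)\le1-t/2\qquad\text{whenever }h'_-\le h(E)\le h'_+,
\end{equation}
and also $(1-t)^2h_+'\ge h_-'$ and $(1-t)^3\ge1-\beta$.

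For such a pair, let $E^0$ attain $\Lambda_1(A,B_d)$, so that $h_0=1$. We claim that $h_k\ge h'_-$ for all $k$ in every run. If $h_k>h'_+$, then Lemma \ref{lem:dual} gives $h_{k+1}\ge(1-t)^2h_k\ge h'_-$. If $h'_-\le h_k\le h'_+$, then \eqref{eq:g} and \eqref{eq:barrier} give
\[
y_k=\frac{F_k}{g_kD_k}\,z_k\le\Big(1-\frac t2\Big)z_k .
\]
By \eqref{eq:step},
\[
\frac{D_{k+1}^2}{D_k^2}\ge1-2y_k\ge1-(2-t)z_k\ge\frac{F_{k+1}}{F_k},
\]
that is, $h_{k+1}\ge h_k$. The claim follows by induction.

In particular $h_k>1-\beta$ for all $k$. By \eqref{eq:length},
\[
\ln\frac{F_0}{F_k}\le\frac{2\alpha\Lambda_1(A,B_d)\,k}{(1-t)^3(1-\beta)}\le\frac{2\alpha\Lambda_1(A,B)\,k}{(1-\beta)^3}\le2(1+\delta)\alpha\Lambda_1(A,B)\,k .
\]
So (b) holds for this pair, a contradiction.
\end{proof}

\begin{remark}\label{rem:rbk}
Both parts of Theorem \ref{thm:exact} hold for every run, so they also determine the mean-square factor. This allows a comparison with the actual rate of ME-RBK, which selects row $i$ with probability $w_i$. For that method $\Ex_k[g_k^2]=J_0(E^k)^2$. Hence \eqref{eq:energy} and \eqref{eq:V} give $\Ex V_{k+1}\le(1-1/\tau)\Ex V_k$, with $\tau$ taken at $\theta=0$.

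Conversely, let $E^0=xu_1^T$, where $x$ is a right singular vector for $\sigma_{\min}(A)$. Then $\Ex E^k=(1-\alpha\Lambda_0)^kE^0$, so $\Ex F_k\ge(1-\alpha\Lambda_0)^{2k}F_0$. The factor of ME-RBK is therefore $1-(2+o(1))\alpha\Lambda_0$. Under \eqref{eq:hyp}, greedy selection improves the worst-case rate by exactly $(1+o(1))\Lambda_1/\Lambda_0$.
\end{remark}

\begin{remark}
The bound \eqref{eq:old} is smallest at $\alpha=\|B\|_2^{-2}$, the step adopted in \cite{WLQ,WLQH}. Theorem \ref{thm:exact} shows that this step is not optimal for ill-conditioned $B$. Under \eqref{eq:hyp}, for any fixed $\bar\omega\in(1,2)$, the step $\bar\omega\|B\|_2^{-2}$ multiplies the worst-case rate by $\bar\omega+o(1)$.
\end{remark}

\section{Examples}

The following analytical examples illustrate the hypotheses and the size of the gain.

\begin{example}
Let $A$ be the $66\times495$ inclusion matrix of the pairs in the $4$-subsets of a $12$-set. This is the test matrix bibd\_12\_4 of \cite[Table 5, Set 1]{WLQ}. The entry of $AA^T$ for two pairs $e,e'$ is $45$, $9$ or $1$ when $|e\cap e'|$ is $2$, $1$ or $0$. Hence $AA^T-28I$ has the entries $8|e\cap e'|+1$ and is positive semidefinite.

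By \eqref{eq:theta0}, $\theta_0(A)\le17/45<1/2$. So Theorem \ref{thm:exact} applies to ME-GRBK, and gives it the same first-order factor as ME-MWRBK. This is consistent with the iteration counts $4569.1$ and $4568.0$ reported for these two methods in \cite[Table 6]{WLQ}.
\end{example}

\begin{example}
We show that the gain over \eqref{eq:old} is unbounded, and that Theorem \ref{thm:upper} is sharp for each $\theta\in(0,1)$, even in expectation. Let $0<\ell_0<\ell_1\le\frac12$ and $\ell=\theta\ell_1+(1-\theta)\ell_0$. Define $0<\beta<\beta_1\le\pi/4$ by $\sin^2\beta=\ell$ and $\sin^2\beta_1=\ell_1$. For small $\zeta>0$, put $w=(\ell_0-\zeta\ell_1)/\ell$. Let $A\in\R^{5\times2}$ have the row directions
\[
(\sin\beta_1,\pm\cos\beta_1),\qquad(\sin\beta,\pm\cos\beta),\qquad(0,1),
\]
with weights $w_i$ equal to $\zeta/2,\ \zeta/2,\ w/2,\ w/2$ and $1-w-\zeta$.

Then $\sum_iw_ia_ia_i^T=\operatorname{diag}(\ell_0,1-\ell_0)$, so $\Lambda_0=\sigma_1^2\ell_0$. Splitting the free mass in $\Pi_\theta$ equally over the first pair gives $\lambda_\theta\ge\ell$. The matrix $E^0=(1,0)^Tu_1^T$ gives $\Lambda_\theta\le\sigma_1^2\ell$. Hence $\Lambda_\theta=\sigma_1^2\ell$, and likewise $\Lambda_1=\sigma_1^2\ell_1$. The ratio $\Lambda_\theta/\Lambda_0$ tends to infinity as $\ell_0\to0$.

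Let $\omega_1\le\frac13$ and start from $E^0$. Suppose that $E^k$ is a positive multiple of $(\cos\phi,\sin\phi)^Tu_1^T$ with $|\phi|\le\omega_1\beta$. By symmetry we may take $\phi\ge0$. After division by $\sigma_1^2F_k$, the value $\rho_i^2$ for a row $(\sin b,\pm\cos b)$ and the threshold $J_\theta^2$ are
\[
\sin^2\phi+\sin^2b\cos2\phi\pm\tfrac12\sin2b\sin2\phi
\qquad\text{and}\qquad
\sin^2\phi+\ell\cos2\phi+\tfrac\theta2\sin2\beta_1\sin2\phi .
\]
Since $\sin2\beta\ge\sqrt\theta\sin2\beta_1$, the row $(\sin\beta,\cos\beta)$ lies in $\mathcal H_k$. Its mirror image does so only if $\phi=0$, and $(0,1)$ does not. The first pair is drawn with probability at most $2\zeta/(\theta w)$.

A step with $(\sin\beta,\cos\beta)$ replaces $\psi=\beta+\phi$ by $\psi'$, where $\tan\psi'=(1-\omega_1)\tan\psi$. By convexity of the tangent, $(1-\omega_1)\psi\le\psi'\le\psi$, so the condition $|\phi|\le\omega_1\beta$ is preserved. Moreover,
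\[
F_{k+1}/F_k=1-\omega_1(2-\omega_1)\sin^2\psi\ge1-2(1+\omega_1)^2\alpha\Lambda_\theta .
\]
Restricting the expectation to runs that use only the second pair, we obtain
\[
\Ex F_k\ge\Big[\Big(1-\frac{2\zeta}{\theta w}\Big)\big(1-2(1+\omega_1)^2\alpha\Lambda_\theta\big)\Big]^kF_0 .
\]
As $\zeta$ is arbitrarily small, the constant $2\Lambda_\theta$ cannot be increased. Since $\Lambda_\theta<\Lambda_1$ here, these runs also show that \eqref{eq:hyp} cannot be dropped from Theorem \ref{thm:exact}(a).
\end{example}

\begin{example}
Let $A$ be a nonsingular circulant matrix, and let $\sigma_1=\sigma_2$. Let $f$ be a Fourier eigenvector of $A$ for an eigenvalue of least modulus. The matrix $E=\operatorname{Re}(f)u_1^T+\operatorname{Im}(f)u_2^T$ attains $\Lambda_0$, and all $\rho_i(E)$ are equal. Thus $\Lambda_1=\Lambda_0$. By Remark \ref{rem:rbk}, ME-MWRBK has no first-order advantage over ME-RBK in the worst-case rate.

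For $A=I$, $B=I$ and $\alpha=1$, every run reaches the solution within $m$ steps. So Theorem \ref{thm:exact}(b) needs a restriction on $\alpha\sigma_{\min}^2(B)$.
\end{example}

\section{Application in image restoration}

Under a separable blur, one observes a noisy version $\widetilde C$ of $C=AXB$, where $A$ and $B$ describe the vertical and horizontal blurring \cite{HNO}. If the horizontal blur is severe, then $\sigma_{\min}(B)$ is tiny, and by Section 4 the worst-case convergence is slow. For smooth images the methods do much better. We express smoothness by a source condition and use the standard interpolation argument of regularization theory \cite{EHN}. It applies here because the growth of each component can be controlled, whichever rows are selected.

\begin{theorem}\label{thm:noise}
Let $0<\alpha\le\|B\|_2^{-2}$ and $\nu,\varrho>0$. Suppose that $\|\widetilde C_{i,:}-C_{i,:}\|_2\le\delta\|A_{i,:}\|_2$ for all $i$. Let $X_*^0$ be defined from the exact data $C$, and suppose that $X^0-X_*^0=Z(BB^T)^{\nu/2}$ with $\|Z\|_F\le\varrho$. Then every run of Algorithm 1 with the data $\widetilde C$ satisfies
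\begin{equation}\label{eq:noise}
\|X^k-X_*^0\|_F^2\le\varrho^2\Big(\frac{2\nu}{\alpha\lambda_\theta k}\Big)^\nu+5\alpha k\delta^2,\qquad k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
Fix $k$ and put $i=i_k$. Let $b_j=\sigma_ja_i^Tx_j^k$ and $e_j=(\widetilde C_{i,:}-C_{i,:})v_j/\|A_{i,:}\|_2$, so that $\sum_jb_j^2=g_k^2$ and $\sum_je_j^2\le\delta^2$. The update is $x_j^{k+1}=x_j^k-\alpha\sigma_j(b_j-e_j)a_i$. Since $\omega_j\le1$,
\begin{equation}\label{eq:col}
\|x_j^{k+1}\|_2^2\le\|x_j^k\|_2^2-2\alpha b_j(b_j-e_j)+\alpha(b_j-e_j)^2=\|x_j^k\|_2^2-\alpha b_j^2+\alpha e_j^2 .
\end{equation}
The noise changes each weighted residual norm by at most $\delta$. It therefore changes the square root of the threshold by at most $\delta$. Hence $g_k\ge J_\theta(E^k)-2\delta$, and $g_k^2\ge\frac12J_\theta(E^k)^2-4\delta^2$. Put $U_k=F_k-5\alpha k\delta^2$. Summing \eqref{eq:col} over $j$ and using Lemma \ref{lem:const}(a), we get
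\begin{equation}\label{eq:U}
U_{k+1}\le U_k-\tfrac12\alpha\lambda_\theta\|E^kB\|_F^2 .
\end{equation}

Let $m_j=\min\{\|x_j^k\|_2^2,\|x_j^0\|_2^2\}$. By \eqref{eq:col}, the increases of all the $\|x_j\|_2^2$ during the first $k$ steps add up to at most $\alpha k\delta^2$. So $\sum_jm_j\ge F_k-\alpha k\delta^2\ge U_k$. By H\"older's inequality,
\[
U_k\le\Big(\sum_j\sigma_j^2m_j\Big)^{\frac\nu{\nu+1}}\Big(\sum_j\sigma_j^{-2\nu}m_j\Big)^{\frac1{\nu+1}}\le\|E^kB\|_F^{\frac{2\nu}{\nu+1}}\varrho^{\frac2{\nu+1}} .
\]
If $U_k\le0$, then \eqref{eq:noise} holds. Otherwise $U_l>0$ for all $l\le k$, by \eqref{eq:U}. For $l<k$, the convexity of $u\mapsto u^{-1/\nu}$ and the last two displays give
\[
U_{l+1}^{-1/\nu}-U_l^{-1/\nu}\ge\frac{U_l-U_{l+1}}{\nu\,U_l^{1+1/\nu}}\ge\frac{\alpha\lambda_\theta}{2\nu}\,\varrho^{-2/\nu}.
\]
Summation over $l<k$ proves \eqref{eq:noise}.
\end{proof}

\begin{remark}
Let $\delta>0$, and suppose that $k_*=(\alpha\lambda_\theta)^{-1}(\lambda_\theta\varrho^2/\delta^2)^{1/(\nu+1)}\ge1$. Stopping at $k=\lceil k_*\rceil$ gives
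\[
\|X^k-X_*^0\|_F^2\le\big((2\nu)^\nu+10\big)\,\varrho^{\frac2{\nu+1}}\big(\delta^2/\lambda_\theta\big)^{\frac\nu{\nu+1}} .
\]
For every $A$ and every $\theta>0$, this is optimal among bounds uniform in $B$, up to a constant depending only on $\nu$ and $\theta$.

To see this, take $X^0=0$ and $B=\sigma I_r$ with $\varrho^2\sigma^{2\nu+2}\lambda_1=\delta^2$. Let $Y$ attain $\Lambda_1(A,I_r)=\lambda_1$, with $\|Y\|_F=1$. Both solutions $\pm\varrho\sigma^\nu Y$ satisfy the hypotheses with $\widetilde C=0$. For one of them, any method has a squared error of at least $\varrho^2\sigma^{2\nu}=\varrho^{2/(\nu+1)}(\delta^2/\lambda_1)^{\nu/(\nu+1)}$. It remains to recall that $\lambda_\theta\ge\theta\lambda_1$.
\end{remark}

\section{Conclusions}

We have replaced the factor \eqref{eq:old} for the ME-GRBK, ME-RGRBK and ME-MWRBK methods by a better one that holds for every run. When $\alpha\sigma_{\min}^2(B)$ is small, the new factor is exact to first order for ME-MWRBK on every matrix $A$. It is also exact for the randomized methods when $A$ has full row rank and $\theta>\theta_0(A)$. With early stopping, the same methods achieve order-optimal accuracy on noisy data, however small $\sigma_{\min}(B)$ is.

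Two questions are not settled here. The threshold $\omega_*$ in Theorem \ref{thm:exact} comes from compactness, and only the finite-accuracy estimate \eqref{eq:count} is explicit. Outside \eqref{eq:hyp}, the guaranteed iteration count is determined only within a factor $1/\theta+o(1)$, and the exact mean-square factor remains open.

\end{document}
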